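\documentclass[a4paper]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Cost of Making a Pairwise Kernel\\ Symmetric or Anti-Symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pairwise kernel is usually made symmetric or anti-symmetric by a projection. The known bound on the resulting increase of regularization bias is a factor of about $1/(4\lambda)$, and we ask whether any other construction does better. For constructions that see $m$ unlabeled pairs and may multiply the effective dimension by $\alpha$, we prove that the best worst-case bias factor is of order $1+1/(\alpha(m+1)\lambda)$. The lower bound holds against all continuous symmetric or anti-symmetric kernels, even if an oracle tunes their regularization. In the symmetric case it is already attained by Gaussian kernels with two unequal widths. We also find the exact leading constant for the projection itself.
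\end{abstract}

\section{Introduction}

When the inputs of a prediction problem are pairs of objects, one often knows what happens if the two objects change places. The strength of an interaction between two proteins stays the same, while the margin by which one item is preferred to another changes its sign. Kernel methods use this knowledge by projecting a pairwise kernel $K$ to its symmetric part $K^S$ or its anti-symmetric part $K^A$. The kernels of \citet{benhur} and \citet{herbrich} arise in this way, and such constructions are studied further by \citet{brunner} and \citet{gnecco}.

Two central quantities in error bounds for regularized least squares are the \emph{effective dimension} and the \emph{regularization bias} \citep{zhang,hsu}. \citet{pahikkala} examined how the projections affect them. Suppose that the input distribution is symmetric, that $K(x,x)\le1$, and that the regression function has the symmetry being imposed. They showed that the effective dimension does not grow, that no approximation power is lost, and that the bias at regularization parameter $\lambda$ grows at most by the factor
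\begin{equation}\label{old}
1+\frac{1}{4\lambda^2+4\lambda}\;.
\end{equation}
As $\lambda$ tends to zero with growing training set size, this factor becomes large.

The gains from invariance have since been quantified for general groups \citep{mei,bietti,elesedy,tahmasebi}. These analyses start from kernels that commute with averaging over the group, and for such kernels the projection leaves the bias unchanged. Harmful effects have been found for particular procedures, notably data augmentation in linear models \citep{lin,lawrence}. Neither line of work tells whether (\ref{old}) is a defect of the projection, which a better symmetric kernel would avoid. We know of no earlier bound on this loss that applies to all symmetric kernels.

This paper establishes the following results.
\begin{itemize}
\item Every method of building a symmetric or anti-symmetric kernel from $K$ and $m$ unlabeled pairs must, in the worst case, multiply the effective dimension and the bias by factors whose product is at least of order $1/((m+1)\lambda)$ (Theorem~\ref{lower}). An explicit kernel matches this (Theorem~\ref{upper}).
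\item For a class of translation invariant kernels that includes the Gaussian and Mat\'ern families, symmetrization either costs nothing or costs this full order in $m$ and $\lambda$. It costs nothing exactly when the kernel is permutation invariant (Theorem~\ref{dichotomy}).
\item For the projection itself, the bound (\ref{old}) is asymptotically too large by exactly the fifth power of the golden ratio (Theorem~\ref{golden}).
\end{itemize}

\section{Preliminaries}

The objects lie in $\mathcal{P}=[0,1]^d$, where $d\ge1$ is arbitrary, and the input space is $\X=\mathcal{P}^2$. All kernels are real, positive semidefinite and continuous. Thus $K(x,\overline{x})=\langle\Phi(x),\Phi(\overline{x})\rangle$ for a continuous map $\Phi$ into a Hilbert space. We write $\mathcal{H}(K)$ for the reproducing kernel Hilbert space of $K$, and call $K$ \emph{normalized} if $K(x,x)\le1$ for all $x$.

\begin{definition}[Effective dimension and regularization bias]
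Let $\mu$ be a finite Borel measure on $\X$, let $\lambda>0$, and let $\T_Kg=\int K(\cdot,x)g(x)\,d\mu(x)$ be the integral operator of $K$ on $L^2(\mu)$. The effective dimension is
\[
D(K,\mu,\lambda)=\operatorname{trace}\big(\T_K(\T_K+\lambda\I)^{-1}\big)\;.
\]
The residual of a function $f$ is $\rho=\lambda(\T_K+\lambda\I)^{-1}f$, and its regularization bias is
\[
\epsilon(f,K,\mu,\lambda)=\|\rho\|^2_{L^2(\mu)}\;.
\]
\end{definition}

We will vary the measure, and for this we need some standard facts.

\begin{lemma}\label{basic}
Let $K$ be a kernel and $f$ a continuous function.
\begin{enumerate}
\item[(a)] $D(K,\mu,\lambda)\le\lambda^{-1}\int K(x,x)\,d\mu$. Adding a measure to $\mu$ does not decrease $D$, and adding one carried by $n$ points increases $D$ by at most $n$.
\item[(b)] The bias is nondecreasing in $\lambda$. If $f=\T_Kg$ in $L^2(\mu)$ and $\|g\|^2\le G$ with $G>0$, then $\epsilon(f,K,\mu,\lambda)<\lambda^2G$.
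\item[(c)] Both $D$ and $\epsilon$ are continuous under weak convergence of $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operators $\T_K$ and $\C_\mu=\int\Phi\otimes\Phi\,d\mu$ have the same nonzero eigenvalues. Part (a) follows from $t/(t+\lambda)\le\min\{1,t/\lambda\}$ and the min-max principle, and (b) from the spectral theorem. On a compact space, weak convergence of measures implies norm convergence of integrals of continuous Banach space valued functions. Hence $\C_\mu$ is continuous in trace norm, and $w=(\C_\mu+\lambda\I)^{-1}\int f\Phi\,d\mu$ is continuous in norm. This gives (c), because $D=\operatorname{trace}(\C_\mu(\C_\mu+\lambda\I)^{-1})$ and $\epsilon=\int(f-\langle w,\Phi\rangle)^2d\mu$.
\end{proof}

\section{Pairwise Kernels}

Let $\pi(v,v')=(v',v)$. We call $\{x,\pi x\}$ the \emph{orbit} of $x$, and call a measure symmetric if it is invariant under $\pi$. By $\M$ we denote the set of symmetric probability measures on $\X$ that have a Lebesgue density. Every symmetric probability measure is a weak limit of members of $\M$.

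To treat the two types of prior knowledge together, we fix a sign $\tau$, equal to $1$ for symmetry and to $-1$ for anti-symmetry. All statements cover both signs unless one is specified.

\begin{definition}[$\tau$-symmetry and projection]
A function $f$ is $\tau$-symmetric if $f\circ\pi=\tau f$. A kernel $L$ is $\tau$-symmetric if $L(\pi x,\overline{x})=\tau L(x,\overline{x})$ for all $x,\overline{x}$. For a kernel $K$ with feature map $\Phi$, put
\[
\Phi^\pm(x)=\tfrac12\big(\Phi(x)\pm\tau\Phi(\pi x)\big)\;,\qquad
K^\pm(x,\overline{x})=\langle\Phi^\pm(x),\Phi^\pm(\overline{x})\rangle\;.
\]
We call $K^+$ the projection of $K$. It is $K^S$ if $\tau=1$ and $K^A$ if $\tau=-1$.
\end{definition}

The projection will be compared with all constructions of the following kind.

\begin{definition}[Symmetrization rule]
Let $K$, $\lambda$ and an integer $m\ge0$ be given. A rule with $m$ pairs is a measurable map from $x_1,\ldots,x_m\in\X$ and an independent random seed to a $\tau$-symmetric kernel $L$. The map may depend on $K$ and $\lambda$ in any way.
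\end{definition}

One rule is of special interest.

\begin{definition}[Corrected projection]
The corrected projection of $K$ is
\[
\widehat{K}(x,\overline{x})=\lambda\big\langle\Phi^+(x),(\widehat{\C}+\lambda\I)^{-1}\Phi^+(\overline{x})\big\rangle\;,\qquad
\widehat{\C}=\frac{1}{m+1}\sum_{i=1}^m\Phi^-(x_i)\otimes\Phi^-(x_i)\;.
\]
\end{definition}

For $m=0$ this is $K^+$. In general the Woodbury formula gives
\[
\widehat{K}(x,\overline{x})=K^+(x,\overline{x})-\mathbf{c}(x)^\top\big(\mathbf{G}+(m+1)\lambda\I\big)^{-1}\mathbf{c}(\overline{x})\;,
\]
where $\mathbf{G}_{ij}=K^-(x_i,x_j)$ and $\mathbf{c}(x)_i=\langle\Phi^+(x),\Phi^-(x_i)\rangle$, so only evaluations of $K$ are needed. Regression with $\widehat K$ fits $\langle w,\Phi^+\rangle$ to the outputs while penalizing the discarded part $\langle w,\Phi^-\rangle$ at the points $x_i$. The idea of absorbing such a penalty into the kernel comes from \citet{chapelle} and \citet{sindhwani}, and related consistency penalties are analyzed by \citet{yang}. What we add is the comparison with the bias of $K$ and the proof of its optimality.

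\subsection{Integral Operators of the Transformed Kernels}

Let $\mu$ be a symmetric probability measure, and define $\F_\pm w=\langle w,\Phi^\pm(\cdot)\rangle\in L^2(\mu)$. The range of $\F_+$ consists of $\tau$-symmetric functions, and the range of $\F_-$ is orthogonal to all such functions. With $\mathbf{\Pi}$ denoting the orthogonal projection onto the $\tau$-symmetric functions, we have $\T_K=(\F_++\F_-)(\F_++\F_-)^*$ and
\begin{equation}\label{operators}
\T_{\widehat K}=\lambda\F_+(\widehat\C+\lambda\I)^{-1}\F_+^*\;\le\;\F_+\F_+^*=\T_{K^+}=\mathbf{\Pi}\T_K\mathbf{\Pi}\;.
\end{equation}

\begin{lemma}\label{split}
Let $f$ be $\tau$-symmetric, let $\rho$ be its residual for $K$, and put $r=\mathbf{\Pi}\rho$ and $q=\rho-r$. Then $\epsilon(f,K,\mu,\lambda)=\|r\|^2+\|q\|^2$, and some vector $w$ satisfies
\[
f=r+\F_+w\;,\qquad q=-\F_-w\;,\qquad\lambda w=\F_+^*r+\F_-^*q\;.
\]
\end{lemma}
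\begin{proof}
Take $w=\lambda^{-1}(\F_++\F_-)^*\rho$. Then $f=\rho+(\F_++\F_-)w$, and it remains to apply $\mathbf{\Pi}$ and $\I-\mathbf{\Pi}$.
\end{proof}

\section{Error Bounds}

We measure a rule by how much it inflates the two quantities.

\begin{definition}[Factors of a rule]\label{factors}
Let $\alpha,\beta\ge1$. A rule has factors $(\alpha,\beta)$ for $K$ and $\lambda$ if, for every $\mu\in\M$ and every continuous $\tau$-symmetric $f$, there is a regularization parameter $\lambda'>0$ such that
\begin{align}
\E\,D(L,\mu,\lambda')&\le\alpha\,D(K,\mu,\lambda)\;,\label{dimcond}\\
\E\,\epsilon(f,L,\mu,\lambda')&\le\beta\,\epsilon(f,K,\mu,\lambda)\;.\label{biascond}
\end{align}
The expectations are over the seed and over $x_1,\ldots,x_m$ drawn independently from $\mu$. The parameter $\lambda'$ may depend on $\mu$ and $f$, and measurably on the sample and the seed.
\end{definition}

The freedom in $\lambda'$ serves only to strengthen the lower bounds. All our upper bounds use $\lambda'=\lambda$. In this language, the result of \citet{pahikkala} is that the projection has $\alpha=1$ with $\beta$ given by (\ref{old}).

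\subsection{Effective Dimension and Approximation}

The corrected projection keeps the two favorable properties of the projection.

\begin{proposition}\label{dimension}
Let $K$ be normalized, $\mu\in\M$ and $\alpha\ge1$. For every sample, $D(\alpha\widehat K,\mu,\lambda)\le\alpha D(K,\mu,\lambda)$, and $\mathcal{H}(\widehat K)$ and $\mathcal{H}(K^+)$ contain the same functions.
\end{proposition}
\begin{proof}
By (\ref{operators}) and the min-max principle, each eigenvalue of $\T_{\widehat K}$ is at most the corresponding eigenvalue of $\T_K$. Also $\alpha t/(\alpha t+\lambda)\le\alpha t/(t+\lambda)$. Since $0\le\widehat\C\le\I$, both $K^+-\widehat K$ and $(1+1/\lambda)\widehat K-K^+$ are kernels. The second claim follows from the theorem of \citet{aronszajn} that $\mathcal{H}(K_1)\subseteq\mathcal{H}(K_2)$ whenever $cK_2-K_1$ is a kernel for some $c>0$.
\end{proof}

\begin{remark}
The inequality $D(K^+,\mu,\lambda)\le D(K,\mu,\lambda)$ is stated in \citet[Theorem~4.3]{pahikkala} without assuming that $\mu$ is symmetric, but the assumption cannot be dropped. Let $d=1$ and $K(x,\overline x)=\phi(x)\phi(\overline x)$ with $\phi(v,v')=\max\{v-v',0\}$. If $\mu$ is uniform on $\{v<v'\}$, then $\T_K=0$ while $\T_{K^+}\ne0$.
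\end{remark}

\subsection{Regularization Bias}

With $m$ unlabeled pairs, the leading term of (\ref{old}) can be divided by $m+1$.

\begin{theorem}\label{upper}
Let $K$ be normalized, $m\ge0$ and $\lambda>0$, and put $\theta=1/((m+1)\lambda)$. The rule $\widehat K$ has factors $(1,\,1+\theta/4)$. For every $\alpha\ge1$, the rule $\alpha\widehat K$ has factors
\[
\Big(\alpha,\ \max\Big\{1,\frac{1+\theta/2}{\alpha}\Big\}\Big)\;.
\]
\end{theorem}
\noindent The proof is in Section~\ref{upperproof}.

Our main result is that no rule does better, apart from a constant. It holds even when (\ref{dimcond}) is relaxed to a uniform bound on the effective dimension.

\begin{theorem}\label{lower}
For every $\Delta\ge1$ there is a smooth normalized kernel $K$ of finite rank with the following property. For all $m\ge0$ and $\lambda\in(0,1]$, a rule with $m$ pairs that satisfies Definition~\ref{factors}, with the right side of (\ref{dimcond}) replaced by $\Delta$, has
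\[
\beta\ge\frac{2^{-21}}{\Delta(m+1)\lambda^2}\;.
\]
\end{theorem}
\noindent The proof is in Sections~\ref{countingsection} and~\ref{lowerproof}. We have not tried to optimize the constant.

The obstruction is a count of basis functions. An orbit $\{y,\pi y\}$ supplies $K$ with the two functions $K(\cdot,y)$ and $K(\cdot,\pi y)$, but supplies a $\tau$-symmetric kernel with only one. Which combination of the two is useful depends on the other orbits that carry mass, and a rule that has not seen those orbits cannot choose correctly for all of them.

\begin{corollary}\label{tradeoff}
For $\alpha\ge1$, $m\ge0$ and $\lambda\in(0,1]$, let $\beta^*$ be the infimum of those $\beta$ for which every normalized kernel admits a rule with $m$ pairs and factors $(\alpha,\beta)$. Then
\[
\max\Big\{1,\frac{2^{-21}}{\alpha(m+1)\lambda}\Big\}\le\beta^*\le1+\frac{1}{2\alpha(m+1)\lambda}\;.
\]
\end{corollary}
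\begin{proof}
The upper bound follows from Theorem~\ref{upper}. By Lemma~\ref{basic}(a), the right side of (\ref{dimcond}) is at most $\alpha/\lambda$, so Theorem~\ref{lower} applies with $\Delta=\alpha/\lambda$.
\end{proof}

In particular, the order of (\ref{old}) cannot be improved by any construction that looks only at the kernel and keeps the effective dimension within a constant factor. To keep both factors bounded, a number of unlabeled pairs of order $1/\lambda$ is necessary and sufficient.

\subsection{Translation Invariant Kernels}

The kernel of Theorem~\ref{lower} is built for the purpose. We next show that standard kernels meet the same obstruction as soon as they treat the two members of a pair differently.

\begin{theorem}\label{dichotomy}
Let $\tau=1$ and $K(x,\overline x)=\kappa(x-\overline x)$, where $\kappa:\R^{2d}\to\R$ is continuous and positive definite, is real analytic outside the origin, tends to zero at infinity, and has $\kappa(0)=1$.
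\begin{enumerate}
\item[(i)] If $K$ is permutation invariant, that is, $\kappa\circ\pi=\kappa$, then $K^S$ has factors $(1,1)$ for every $\lambda$.
\item[(ii)] Otherwise, for every $\alpha\ge1$ there is $c=c(\kappa,\alpha)>0$ such that, for all $m\ge0$ and $\lambda\in(0,1]$, every rule with $m$ pairs and factors $(\alpha,\beta)$ has
\[
\beta\ge\frac{c}{\alpha(m+1)\lambda}\;.
\]
For the narrower kernels $\kappa(b(x-\overline x))$ with $b\ge b_0(\kappa,\alpha)$, this holds with $c$ depending on $\kappa$ alone.
\end{enumerate}
\end{theorem}
\noindent The proof is in Section~\ref{dichotomyproof}. Part (i) is due to \citet{pahikkala} and is included for contrast.

Part (ii) covers the Gaussian, Mat\'ern and inverse multiquadric kernels for any Mahalanobis distance that is not invariant under $\pi$. The simplest example is the Kronecker product
\[
\exp\big(-\gamma_1\|v-\overline v\|^2\big)\exp\big(-\gamma_2\|v'-\overline v'\|^2\big)\;,\qquad0<\gamma_1<\gamma_2\;.
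\]

\begin{remark}
Like (\ref{old}), our statements are uniform over all symmetric densities, and they concern the effective dimension and the bias rather than the excess error itself. The densities in the lower bounds depend on the rule and may be sharply concentrated. We make no claim for classes of uniformly bounded densities, and we do not know whether Theorem~\ref{dichotomy}(ii) holds for $\tau=-1$.
\end{remark}

\subsection{The Exact Constant for the Projection}

It remains to ask how much the constant in (\ref{old}) can be reduced. Let $\Gamma(\lambda)$ be the supremum of $\epsilon(f,K^+,\mu,\lambda)/\epsilon(f,K,\mu,\lambda)$ over normalized $K$, measures $\mu\in\M$, and continuous $\tau$-symmetric $f$ that are nonzero in $L^2(\mu)$.

\begin{theorem}\label{golden}
Let $\varphi=(1+\sqrt5)/2$. For $0<\lambda<1$,
\[
\frac{1-\lambda}{4\varphi^5\lambda}\le\Gamma(\lambda)\le\bigg(1+\sqrt{1+\frac{1}{4\varphi^5\lambda}}\bigg)^2\;.
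\]
Hence $\lambda\Gamma(\lambda)\to(5\sqrt5-11)/8=0.0225\ldots$ as $\lambda\to0$.
\end{theorem}
\noindent The proof is in Section~\ref{goldenproof}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{upper}}\label{upperproof}

\begin{proof}
Take $\lambda'=\lambda$. Condition (\ref{dimcond}) follows from Proposition~\ref{dimension}. For the bias, let $r,q,w$ be as in Lemma~\ref{split}. They do not depend on the sample. Put
\[
\mathbf{R}=\widehat\C+\lambda\I\;,\qquad e=(\widehat\C-\F_-^*\F_-)w\;.
\]
The lemma gives $\mathbf{R}w=\F_+^*r+e$.

We first bound $e$. For $x$ drawn from $\mu$, the vector $\xi(x)=\langle w,\Phi^-(x)\rangle\Phi^-(x)$ has mean $\overline\xi=\F_-^*\F_-w$. Since $\|\Phi^-(x)\|\le1$, we have $\E\|\xi\|^2\le\|\F_-w\|^2=\|q\|^2$. From $(m+1)e=\sum_{i=1}^m(\xi(x_i)-\overline\xi)-\overline\xi$ and independence,
\[
\E\|e\|^2=\frac{m\,\E\|\xi-\overline\xi\|^2+\|\overline\xi\|^2}{(m+1)^2}\le\frac{\|q\|^2}{m+1}\;.
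\]
As $\mathbf{R}\ge\lambda\I$, the vector $\widetilde e=(\theta\mathbf{R})^{-1/2}e$ satisfies $\E\|\widetilde e\|^2\le\|q\|^2$.

Now let $\Z=\F_+\mathbf{R}^{-1/2}$. Then $\T_{\alpha\widehat K}=\alpha\lambda\Z\Z^*$ and
\[
f=r+\F_+\mathbf{R}^{-1}(\F_+^*r+e)=(\I+\Z\Z^*)r+\sqrt\theta\,\Z\widetilde e\;.
\]
The residual of $f$ for $\alpha\widehat K$ is therefore the image of the pair $(r,\widetilde e)$ under
\[
\mathbf{B}=(\I+\alpha\Z\Z^*)^{-1}\big[\,\I+\Z\Z^*\quad\sqrt\theta\,\Z\,\big]\;.
\]
The operator $\mathbf{B}\mathbf{B}^*$ is a function of $\Z\Z^*$, so for every sample
\[
\|\mathbf{B}\|^2\le\beta:=\sup_{z\ge0}\frac{(1+z)^2+\theta z}{(1+\alpha z)^2}\;.
\]
The expected bias is thus at most $\beta(\|r\|^2+\|q\|^2)=\beta\,\epsilon(f,K,\mu,\lambda)$. For $\alpha=1$ we have $\beta=1+\theta/4$. For general $\alpha$, comparing the coefficients of $1+(2+\theta)z+z^2$ and $1+2\alpha z+\alpha^2z^2$ gives $\beta\le\max\{1,(1+\theta/2)/\alpha\}$.
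\end{proof}

\subsection{A Counting Lemma}\label{countingsection}

Theorems~\ref{lower} and~\ref{dichotomy} both rest on finding more linearly independent regression functions that are easy for $K$ than there are orbits used to produce them.

\begin{definition}[Test system]
A test system of order $k$ for $K$ consists of $6k$ orbits, a symmetric probability measure $\nu$, and $9k$ functions
\[
h_j=\langle w_j,\Phi(\cdot)\rangle\;,\qquad w_j=\int g_j\Phi\,d\eta_j\;.
\]
Here $\eta_j$ is a symmetric probability measure carried by at most two of the orbits, $\|g_j\|_{L^2(\eta_j)}\le1$, and $w_j\perp\Phi^-(x)$ for all $x$ in the supports of $\nu$ and $\eta_j$. The level of the system is the smallest eigenvalue of the Gram matrix of $h_1,\ldots,h_{9k}$ in $L^2(\nu)$.
\end{definition}

\begin{lemma}\label{counting}
Let $K$ have a test system of order $k\ge36\Delta$ and level $\sigma>0$. Suppose that a rule with $m$ pairs has the following property. For every $\mu\in\M$ with $D(K,\mu,\lambda)\le D(K,\nu,\lambda)+5$ and every continuous $\tau$-symmetric $f$, some $\lambda'$ as in Definition~\ref{factors} gives both $\E\,D(L,\mu,\lambda')\le\Delta$ and (\ref{biascond}). Then
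\[
\beta\ge\frac{\sigma}{288(m+1)\lambda^2}\;.
\]
\end{lemma}

\begin{proof}
\emph{The learning problems.} Put $p=1/(2(m+1))$ and fix $0<\sigma_0<\sigma/2$. The functions $f_j=\langle w_j,\Phi^+(\cdot)\rangle$ are continuous and $\tau$-symmetric. Under the measure $\mu=(1-p)\nu+p\eta_j$ we have, almost everywhere,
\[
f_j=h_j=\T_K\Big(g_j\frac{d\eta_j}{d\mu}\Big)\;.
\]
Since $d\eta_j/d\mu\le1/p$, the function in parentheses has squared norm at most $1/p$. Moreover, $\eta_j$ is carried by at most four points. Lemma~\ref{basic}(a,b) yields
\begin{equation}\label{easy}
\epsilon(f_j,K,\mu,\lambda)<\lambda^2/p\;,\qquad D(K,\mu,\lambda)<D(K,\nu,\lambda)+5\;.
\end{equation}

We pass to densities in two steps, using Lemma~\ref{basic}(c). First choose $\nu'\in\M$ close to $\nu$, and put
\[
\mu_0=(1-p)\nu'\;,\qquad\mu_j=\mu_0+p\eta_j\quad(1\le j\le9k)\;.
\]
If $\nu'$ is close enough, then (\ref{easy}) holds with $\mu=\mu_j$ for every $j$, and the Gram matrix of the $f_j$ in $L^2(\mu_0)$ is at least $\sigma_0\I$. Next, keeping $\nu'$ fixed, choose $\eta_j^i\in\M$ converging weakly to $\eta_j$ as $i\to\infty$, such that (\ref{easy}) holds for all the measures
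\[
\mu_j^i=\mu_0+p\eta_j^i\in\M\;.
\]
Let $\lambda_{ij}$ be the parameter that the hypothesis provides for $\mu_j^i$ and $f_j$. Define the following functions of the sample and the seed:
\[
\epsilon_{ij}=\epsilon(f_j,L,\mu_j^i,\lambda_{ij})\;,\quad
D_{ij}=D(L,\mu_j^i,\lambda_{ij})\;,\quad
S_i=\sum_{j=1}^{9k}\Big(4\epsilon_{ij}+\frac{2\sigma_0}{k}D_{ij}\Big)\;.
\]
Let $\E'$ denote expectation when the sample is drawn from $\nu'$. Because $(1-p)^m\ge1/2$, we have $(\nu')^{\otimes m}\le2(\mu_j^i)^{\otimes m}$. Hence
\begin{equation}\label{Supper}
\E'S_i\le9k\Big(\frac{8\beta\lambda^2}{p}+\frac{4\sigma_0\Delta}{k}\Big)\le\frac{72k\beta\lambda^2}{p}+k\sigma_0\;.
\end{equation}

\emph{A subspace determined by $L$.} Fix any sample and seed, and thus the kernel $L$. Let $\T_0$ be its integral operator on $L^2(\mu_0)$. Let $W$ be the span of $k$ leading eigenfunctions of $\T_0$, and let $t\ge0$ be the next eigenvalue. Let $V\subset L^2(\mu_0)$ be the span of the functions $L(\cdot,y)$, with $y$ ranging over the $6k$ orbits. Since $L(\cdot,\pi y)=\tau L(\cdot,y)$, we have $\dim V\le6k$. Write $d_j$ for the distance from $f_j$ to $V+W$ in $L^2(\mu_0)$. We claim that
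\begin{equation}\label{claim}
\liminf_{i\to\infty}\Big(4\epsilon_{ij}+\frac{2\sigma_0}{k}D_{ij}\Big)\ge\min\{d_j^2,\sigma_0\}\;.
\end{equation}
For indices with $D_{ij}>k/2$, the expression exceeds $\sigma_0$. For the other indices, Lemma~\ref{basic}(a) gives $(k+1)t/(t+\lambda_{ij})\le k/2$, and so $\lambda_{ij}>t$. We bound $\epsilon_{ij}$ for these indices in two cases.

If $t=0$, the range of $\T_0$ lies in $W$. The image of $\mathcal{H}(L)$ in $L^2(\mu_0)$ lies in the closure of that range, and hence also in $W$. Since $f_j$ differs from its residual by a member of $\mathcal{H}(L)$, and $\mu_j^i\ge\mu_0$, we get $\epsilon_{ij}\ge d_j^2$.

If $t>0$, Lemma~\ref{basic}(b,c) gives
\[
\epsilon_{ij}\ge\epsilon(f_j,L,\mu_j^i,t)\longrightarrow\epsilon(f_j,L,\mu_j,t)\;.
\]
Let $\rho$ be the residual in the limiting problem. It satisfies $f_j=\rho+t^{-1}\int L(\cdot,x)\rho(x)\,d\mu_j(x)$. The part of the integral taken against $p\eta_j$ belongs to $V$. Therefore, in $L^2(\mu_0)$,
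\[
f_j-(\I+\T_0/t)\rho\in V\;.
\]
The operator $\I+\T_0/t$ preserves $W$ and $W^\perp$, and it has norm at most $2$ on $W^\perp$. Thus $d_j^2\le4\|\rho\|^2_{L^2(\mu_0)}\le4\epsilon(f_j,L,\mu_j,t)$. This proves (\ref{claim}).

\emph{Counting dimensions.} The last step is the usual argument for linear widths, as used for example by \citet{barron}. Let $J=\{j:d_j^2<\sigma_0\}$, and define $\mathbf{H}:\R^J\to L^2(\mu_0)$ by $\mathbf{H}a=\sum_{j\in J}a_jf_j$. Then $\|\mathbf{H}a\|^2\ge\sigma_0\|a\|^2$. Let $\mathbf{Q}$ be the orthogonal projection onto $(V+W)^\perp$. Since $\dim(V+W)\le7k$, the maps $\mathbf{Q}\mathbf{H}$ and $\mathbf{H}$ agree on a subspace of dimension at least $|J|-7k$. Computing the Hilbert--Schmidt norm in a basis adapted to this subspace gives
\[
\sum_{j\in J}d_j^2=\|\mathbf{Q}\mathbf{H}\|_{\mathrm{HS}}^2\ge\sigma_0(|J|-7k)\;.
\]
Consequently $\sum_j\min\{d_j^2,\sigma_0\}\ge\sigma_0(9k-7k)$. By (\ref{claim}), $\liminf_iS_i\ge2k\sigma_0$ for every sample and seed. Fatou's lemma and (\ref{Supper}) now give
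\[
\beta\ge\frac{p\sigma_0}{72\lambda^2}=\frac{\sigma_0}{144(m+1)\lambda^2}\;.
\]
Letting $\sigma_0$ increase to $\sigma/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{lowerproof}

\begin{proof}
Let $k=\lceil36\Delta\rceil\le37\Delta$. We take the feature space $\R^{9k}$ and divide it into $3k$ orthogonal blocks of dimension three. For each block we choose five points $y,y',z_1,z_2,z_3$ of $\X$ that are not fixed by $\pi$, in such a way that all the orbits are distinct. With $e_1,e_2,e_3$ an orthonormal basis of the block, we prescribe
\begin{align*}
\Phi^+(y)&=(e_1+e_3)/\sqrt2\;,&\Phi^+(y')&=e_2/\sqrt2\;,&\Phi^+(z_l)&=e_l\;,\\
\Phi^-(y)&=0\;,&\Phi^-(y')&=e_3/\sqrt2\;,&\Phi^-(z_l)&=0\;.
\end{align*}
The formulas $\Phi=\Phi^++\Phi^-$ and $\Phi\circ\pi=\tau(\Phi^+-\Phi^-)$ then assign a unit vector to each point of the chosen orbits. We extend $\Phi$ to $\X$ by multiplying these vectors by smooth bump functions with disjoint supports and values in $[0,1]$. The resulting kernel is smooth, normalized and of finite rank.

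The test system uses the $6k$ orbits of the points $y,y'$, and $\nu$ is uniform on the orbits of the points $z_l$. Each block contributes three vectors:
\[
w_1=\Phi^+(y)\;,\qquad w_2=\Phi^+(y')\;,\qquad w_3=\tfrac12\big(\Phi^+(y)-\Phi^-(y')\big)=e_1/\sqrt8\;.
\]
They have the form $\int g\Phi\,d\eta$ with $|g|=1$, where $\eta$ is uniform on the orbit of $y$, on the orbit of $y'$, and on their union, respectively. The orthogonality conditions hold because $\Phi^-$ vanishes on the orbit of $y$ and on the support of $\nu$, and because $w_2,w_3\perp e_3$.

The vector $w_2$ has squared norm $1/2$ and is orthogonal to the others. The Gram matrix of $w_1,w_3$ has determinant $1/16$ and trace $9/8$, so its eigenvalues are at least $1/18$. Since $\int\Phi\otimes\Phi\,d\nu=\I/(9k)$, the level is at least $1/(162k)$. The claim follows from Lemma~\ref{counting} and $288\cdot162\cdot37<2^{21}$.
\end{proof}

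\subsection{Proof of Theorem~\ref{dichotomy}}\label{dichotomyproof}

\begin{proof}
In case (i), $\T_K$ commutes with $\mathbf{\Pi}$. Symmetric functions then have the same residual for $K$ and $K^S$, and Proposition~\ref{dimension} with $m=0$ bounds the effective dimension.

In case (ii), put $\Delta=7\alpha$ and $k=\lceil36\Delta\rceil$. We build a test system whose measure $\nu$ is carried by the diagonal $\{(t,t)\}$, on which $\Phi^-$ vanishes. We regard $K$ and $\Phi$ as defined on all of $\R^{2d}$.

\emph{Choice of the orbits.} For $a,t\in\R^d$ let $\psi_a(t)=\kappa(t-a,t+a)$. If $a\neq0$, this is an analytic function of $t$ that vanishes at infinity. The function $\kappa-\kappa\circ\pi$ is analytic and not identically zero on the connected set $\R^{2d}\setminus\{0\}$. Hence $\psi_a\ne\psi_{-a}$ for an open dense set of $a$. Since $\kappa$ is even and continuous, we can fix a small $a\ne0$, with all coordinates in $(-1/4,1/4)$, such that
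\[
\psi_a\ne\psi_{-a}\;,\qquad\psi_{2a}\ne\psi_{-2a}\;,\qquad\psi_a(0)=\psi_{-a}(0)>0\;.
\]
For $u_1,\ldots,u_{6k}\in\R^d$, put $y_i=(u_i+a,u_i-a)$. Direct substitution gives
\begin{gather}
K((t,t),y_i)=\psi_a(t-u_i)\;,\qquad K((t,t),\pi y_i)=\psi_{-a}(t-u_i)\;,\label{sections}\\
\langle\Phi^+(y_i),\Phi^-(y_l)\rangle=\tfrac14(\psi_{2a}-\psi_{-2a})(u_i-u_l)\;.\label{coupling}
\end{gather}
The quantity (\ref{coupling}) is zero for $i=l$. By analyticity, it is nonzero for all $i\ne l$ on an open dense set of $u=(u_1,\ldots,u_{6k})$.

The $12k$ functions (\ref{sections}) are also linearly independent on an open dense set of $u$. To see this, choose $t_0$ with $\psi_a(t_0)\ne\psi_{-a}(t_0)$, and evaluate the functions at the $12k$ points $u_l$ and $u_l+t_0$. The determinant of the resulting matrix is analytic in $u$. As the $u_i$ move apart, the matrix tends to a block diagonal matrix whose blocks are
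\[
\begin{pmatrix}\psi_a(0)&\psi_{-a}(0)\\ \psi_a(t_0)&\psi_{-a}(t_0)\end{pmatrix}\;.
\]
These are invertible, so the determinant is not identically zero.

We fix $u$ in both dense sets, with all $u_i\in(1/4,3/4)^d$, so that $y_i\in\X$. Being analytic, the functions (\ref{sections}) remain independent when restricted to $t\in\mathcal{P}$.

\emph{The test system.} Group the points $y_i$ into $3k$ blocks $\{y,y'\}$. In each block, let $w^\circ$ be the orthogonal projection of $\Phi^+(y)$ onto the span of $\Phi^-(y)$ and $\Phi^-(y')$. It is nonzero by (\ref{coupling}). Take
\[
w_1=\Phi^+(y)\;,\qquad w_2=\Phi^+(y')\;,\qquad w_3=\Phi^+(y)-w^\circ\;,
\]
with $\eta$ uniform on the orbit of $y$, on the orbit of $y'$, and on their union, respectively. Rescale $w_3$ so that its coefficient function $g$ has norm at most one. The orthogonality conditions on the orbits hold by (\ref{coupling}) and the definition of $w^\circ$.

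Because the functions (\ref{sections}) are independent and each $w^\circ$ is nonzero, the $9k$ functions $h_j$ are independent on the diagonal of $\X$. Let $\nu_0$ be the uniform measure on that diagonal, and let $\sigma_1>0$ be the smallest eigenvalue of their Gram matrix in $L^2(\nu_0)$. It depends only on $\kappa$ and $\alpha$. With $\delta_z$ the unit mass at any point of the diagonal, put
\[
\nu=(1-\lambda)\delta_z+\lambda\nu_0\;.
\]
The level of the system is at least $\lambda\sigma_1$, and $D(K,\nu,\lambda)\le2$ by Lemma~\ref{basic}(a). A rule with factors $(\alpha,\beta)$ therefore meets the hypothesis of Lemma~\ref{counting} with $\Delta=7\alpha$, and
\begin{equation}\label{stationary}
\beta\ge\frac{\sigma_1}{288(m+1)\lambda}\;.
\end{equation}

\emph{Narrow kernels.} Fix a single block as above, independently of $\alpha$. Choose three diagonal points at which the matrix of values of its three functions is invertible, and let $s>0$ be the smallest singular value of this matrix. Translations along the diagonal preserve $K$ and commute with $\pi$. Take $3k$ such translates of the block and its three points. If they are far enough apart, the $9k\times9k$ matrix of values has smallest singular value at least $s/2$, because $\kappa$ vanishes at infinity. With $\nu_0$ uniform on the $9k$ diagonal points, we get $\sigma_1\ge s^2/(36k)$.

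For all large $b$, the map $x\mapsto x/b+(1/2,\ldots,1/2)$ sends this finite configuration into $\X$. It commutes with $\pi$ and turns $K$ into $\kappa(b(x-\overline x))$. Thus (\ref{stationary}) holds for the latter kernel with this $\sigma_1$. Since $k\le253\alpha$, the last claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{golden}}\label{goldenproof}

\begin{proof}
\emph{Upper bound.} Use Lemma~\ref{split}, and scale $f$ so that $\|r\|^2+\|q\|^2=1$. Put $u=\F_-^*q$ and $\C=\F_+^*\F_+$. Then $\lambda f=(\T_{K^+}+\lambda\I)r+\F_+u$, so the residual for $K^+$ is $r+(\T_{K^+}+\lambda\I)^{-1}\F_+u$. The second term has squared norm
\[
A=\langle u,\C(\C+\lambda\I)^{-2}u\rangle\;.
\]
It suffices to show that $A\le1+1/(4\varphi^5\lambda)$, and we may assume $u\ne0$.

Let $\gamma=\|\F_+\|^2$. Since $\|\Phi^+(x)\|^2+\|\Phi^-(x)\|^2\le1$, we have $\|\F_-\|^2\le1-\gamma$. The identity
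\[
\langle\F_+^*r+u,u\rangle=\lambda\langle\F_-w,q\rangle=-\lambda\|q\|^2
\]
implies $\|u\|^2\le\|r\|\,\|\F_+u\|\le\sqrt\gamma\,\|r\|\,\|u\|$. Hence $s=\|u\|/(\sqrt\gamma\,\|r\|)$ is well defined and lies in $(0,1]$, and
\[
\|\F_+u\|^2/\gamma\ge s^2\|u\|^2\;,\qquad\|u\|^2\le\gamma\;.
\]
The Cauchy--Schwarz inequality gives
\[
(1+1/s)\|u\|\le\sqrt{1-\gamma}\,\|q\|+\sqrt\gamma\,\|r\|\le1\;.
\]
For $0\le t\le\gamma$, the number $\omega=4\lambda t/(t+\lambda)^2$ satisfies $\omega\le1$ and $\omega t\le4\lambda$. Therefore $\omega=\omega(1-t/\gamma)+\omega t/\gamma\le1-t/\gamma+4\lambda/\gamma$. Applying this to the spectrum of $\C$, we obtain
\[
4\lambda A\le(1-s^2)\|u\|^2+4\lambda\le\frac{s^2(1-s)}{1+s}+4\lambda\;.
\]
The fraction is largest when $s^2+s=1$, that is, at $s=1/\varphi$, where it equals $\varphi^{-5}$.

\emph{Lower bound.} Let $s=1/\varphi$ and $c=\sqrt{1-s^2}=\sqrt s$. Take three distinct two-point orbits, represented by $y_1,y_2,y_3$, and the feature space $\R^2$. Prescribe
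\[
\Phi^+(y_1)=e_1\;,\qquad\Phi^+(y_2)=e_2\;,\qquad\Phi^-(y_3)=se_1-ce_2\;,
\]
let the other three parts be zero, and extend $\Phi$ as in Section~\ref{lowerproof}. Let $\mu$ be the symmetric measure giving the orbits the masses $p_1=(1-\lambda)s$, $p_2=\lambda$ and $p_3=(1-\lambda)s^2$, which sum to one. Put
\[
w=ce_1+se_2=\big(\Phi^+(y_1)-s\Phi^-(y_3)\big)/c\;,\qquad f=\langle w,\Phi^+(\cdot)\rangle\;.
\]
Since $w\perp\Phi^-(y_3)$, we have $f=\langle w,\Phi(\cdot)\rangle$ on the support of $\mu$. The second expression for $w$ shows that $f=\T_Kg$ for a function $g$ carried by the first and third orbits, with
\[
\|g\|^2=\frac{1}{c^2}\Big(\frac1{p_1}+\frac{s^2}{p_3}\Big)=\frac{1}{(1-\lambda)s^3}\;.
\]
Thus $\epsilon(f,K,\mu,\lambda)\le\lambda^2/((1-\lambda)s^3)$ by Lemma~\ref{basic}(b).

On the other hand, the restriction of $f$ to the second orbit is an eigenfunction of $\T_{K^+}$ with eigenvalue $\lambda$ and squared norm $\lambda s^2$. It is orthogonal to the rest of $f$, so $\epsilon(f,K^+,\mu,\lambda)\ge\lambda s^2/4$. The ratio of the two biases is therefore at least $(1-\lambda)s^5/(4\lambda)$. Approximating $\mu$ by members of $\M$ and using Lemma~\ref{basic}(c) completes the proof.
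\end{proof}

\end{document}
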